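# Testing Causal Disentanglement of Discrete Features: Sample Complexity under Strict Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is causally disentangled if its features do not affect one another, although they may share an unobserved cause. Wang and Jordan showed that, under positivity, such features have independent support, and they used this fact to score representations from observational data. We ask how far any such assessment can be improved.

We consider $d$ features with $q$ levels each, where every level has probability at least a known $\eta\in(0,1/q)$ given the unobserved cause. For fixed $q$ and $\eta$, and a total variation separation between $e^{-o(d)}$ and $c/\sqrt d$, we prove that the optimal test of disentanglement needs $\exp\{d\max(\frac12\log q,\gamma)+o(d)\}$ samples. The constant $\gamma$ is explicit. It strictly exceeds the Shannon capacity that bounds the cost of estimating a disentangled distribution, so in this range checking the model is exponentially harder than fitting it. For every fixed separation below one, we prove such a gap when $\eta$ is small, without determining the exact exponent there.

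## 1 Introduction

Unsupervised representation learning often aims at features that can be manipulated separately. In a dataset of animal images, these might be the species, the fur color and the background. The features may be strongly correlated, because the habitat influences all of them. Suter et al. (2019) call a representation $\mathbf Z=(Z_1,\dots,Z_d)$ disentangled when all dependence among its features comes from such an unobserved common cause $\mathbf C$.

Wang and Jordan (2021) ask what this definition implies for observational data. Their Theorem 9 shows that, under positivity, disentangled features have independent support. Their independence-of-support score (IOSS) measures violations of this condition. They note that a necessary condition of this kind need not be sufficient. Two questions remain. What else does disentanglement imply? And how many samples does the best possible check require?

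In this work, we study both questions for discrete features. We quantify positivity by *strict overlap*: given $\mathbf C$, each of the $q$ levels of each feature has probability at least $\eta$. Some bound of this kind is needed, since under positivity alone no test has power above its level. Given $\eta$, a list of $q^d$ inequalities describes all observable implications of disentanglement. These inequalities can reveal causal arrows that leave the support intact.

Our main result concerns the cost of checking them. Fix $q$ and a known $\eta\in(0,1/q)$, put $a=1-(q-1)\eta$, and define $\tau$ and $\gamma$ by

$$
a^{1-\tau}\eta^{\tau}=a^2+(q-1)\eta^2,\qquad \gamma=J(\tau),\tag{1}
$$

where

$$
J(t)=\log q+t\log\frac{t}{q-1}+(1-t)\log(1-t).
$$

Suppose a test must detect every law at total variation distance $\varepsilon$ from disentanglement, where $e^{-o(d)}\le\varepsilon\le c/\sqrt d$. We show that the optimal sample size is

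$$
\exp\Big\{d\max\big(\tfrac12\log q,\ \gamma\big)+o(d)\Big\}.
$$

The lower bound applies to every score computed from samples of the representation, including IOSS.

When $\gamma<\frac12\log q$, an arbitrary unobserved cause costs nothing beyond constants: the problem is as hard as testing uniformity. When $\gamma>\frac12\log q$, it is exponentially harder than estimating a disentangled law, and also exponentially harder than testing the fit of any one given law. For a fixed $\varepsilon$ and small $\eta$, we prove the same two gaps, but our upper and lower exponents differ.

**Related work.** Our results connect three lines of work.

*Independent support.* Roth et al. (2023) develop a pairwise support criterion, motivated in part by the impossibility of observing all combinations of many features. Ahuja et al. (2023) use independent support for identification with polynomial decoders. Ghosh et al. (2022) show that it does not identify general nonlinear representations. We study a different problem, that of assessing a given representation from samples. Strict overlap is a standard assumption in causal inference; see D'Amour et al. (2021).

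*Distribution testing.* Testing uniformity on $N$ points takes order $\sqrt N/\varepsilon^2$ samples (Paninski, 2008). The closest work to ours is that of Acharya et al. (2015), who test membership in a class by first estimating the law in $\chi^2$ distance. Our test follows their strategy and uses their statistic with different weights. An estimate in total variation cannot simply be substituted, since the resulting tolerant testing problem needs order $N/\log N$ samples (Valiant and Valiant, 2011; Daskalakis et al., 2018). Aliakbarpour et al. (2019) test mixtures of two components, whereas our mixtures have arbitrarily many.

For our problem, these general methods leave the exponent between $\frac12\log q$ and $\log q$, and we know of no earlier result that narrows this interval. Our lower bounds use moment matching, as in Juditsky and Nemirovski (2002) and Wu and Yang (2016).

*Noisy channels.* Disentangled laws turn out to be the output laws of a symmetric channel. Inverting this channel is familiar from randomized response (Warner, 1965) and population recovery (Polyanskiy et al., 2017), where the channel model is assumed rather than tested. That capacity governs the approximation of output laws is due to Wyner (1975) and Han and Verdú (1993). We find that a larger quantity governs testing.

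**This paper.** Section 2 gives the observable implications of disentanglement and states the main theorem. Section 3 presents the lower bounds, and Section 4 presents the test. Section 5 discusses what remains open. The longer proofs are in the supplementary materials.

## 2 Disentanglement under Strict Overlap

Throughout, $q\ge2$ and $\eta\in(0,1/q)$ are fixed. Constants $c,C>0$ depend only on them, unless indicated otherwise. Let $\Omega=\{1,\dots,q\}^d$ and $N=q^d$. We write $\mu$ for the uniform law on $\Omega$, $|x-y|$ for Hamming distance, and $\langle f,g\rangle=\sum_yf(y)g(y)$.

### 2.1 The causal definition and its observable implications

In the model of Suter et al. (2019), each $Z_j$ is a function of $\mathbf C$ and its own independent noise. The features are therefore independent given $\mathbf C$. Like IOSS, we assess this part of the model, and not whether the features generate the raw data.

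**Definition 1 (Disentanglement with overlap $\eta$).** A law $P$ on $\Omega$ belongs to $\mathcal D_\eta$ if

$$
P(z)=\mathbb E\prod_{j=1}^d p_j(z_j\mid\mathbf C)
$$

for some random variable $\mathbf C$ and some conditional laws with $p_j(z_j\mid \mathbf C)\ge\eta$ for all $j$ and $z_j$. The dimension and distribution of $\mathbf C$ are unrestricted.

With $a=1-(q-1)\eta$ as above, set

$$
\rho=1-q\eta,\qquad b=a/\eta>1,\qquad \kappa=a^2+(q-1)\eta^2.
$$

Define the symmetric stochastic matrix

$$
K(x,y)=K_x(y)=k(|x-y|),\qquad k(r)=a^{d-r}\eta^r.
$$

Then $\sum_yK_x(y)^2=\kappa^d$. Equation (1) says that $k(\tau d)=\kappa^d$.

**Proposition 2 (All observable implications).** *The following are equivalent:*

1. *$P\in\mathcal D_\eta$.*
2. *$P=KQ$ for a law $Q$ on $\Omega$.*
3. *$\mathbb E_P\prod_{j=1}^d(\mathbb I\{Z_j=x_j\}-\eta)\ge0$ for every $x\in\Omega$.*

*Moreover, $\bigcup_{\eta>0}\mathcal D_\eta$ is the set of laws with support $\Omega$. A test that has level $\alpha$ on this union has power at most $\alpha$ against every law.*

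*Proof.* The matrix $K$ is the $d$th tensor power of $M=\rho\,\mathrm{Id}+\eta\mathbf 1\mathbf 1^\top$. A probability vector has all entries at least $\eta$ exactly when it equals $Mp$ for a probability vector $p$. Taking products and mixtures shows that 1 implies 2. For the converse, take $\mathbf C\sim Q$.

Since $M^{-1}=(\mathrm{Id}-\eta\mathbf 1\mathbf 1^\top)/\rho$, the expectation in 3 equals $\rho^d(K^{-1}P)(x)$. The entries of $K^{-1}P$ sum to one, so 2 and 3 are equivalent.

Every $KQ$ is positive. Conversely, the expectation in 3 tends to $P(x)$ as $\eta\to0$, so every positive $P$ lies in some $\mathcal D_\eta$. Finally, positive laws are dense, and the rejection probability of a test is continuous in $P$. ∎

Thus, for discrete features, the theorem of Wang and Jordan cannot be strengthened under positivity alone. A known overlap bound does strengthen it.

As an example, let $Z_1$ be a fair bit, and let $Z_2$ copy $Z_1$ with error probability $\eta$. The support is a full square, so IOSS is zero. Yet for $x_1\ne x_2$ the expectation in 3 is $\eta/2-\eta+\eta^2<0$. No common cause with overlap $\eta$ can imitate this causal arrow.

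### 2.2 The sample complexity of assessing disentanglement

Thresholding a disentanglement score gives a test, so a lower bound for all tests is a lower bound for all scores.

**Definition 3 (Sample complexity).** Let $n^*(d,\varepsilon)$ be the least $n$ for which some possibly randomized test, based on $n$ i.i.d. samples from $P$,

- accepts with probability at least $3/4$ whenever $P\in\mathcal D_\eta$, and
- rejects with probability at least $3/4$ whenever $\mathrm{TV}(P,\mathcal D_\eta)\ge\varepsilon$.

**Theorem 4 (The optimal exponent).** *There is $c>0$ such that the following holds for every sequence $\varepsilon_d$ with $\log(1/\varepsilon_d)=o(d)$. If $\varepsilon_d\le c/\sqrt d$, then*

$$
\lim_{d\to\infty}\frac1d\log n^*(d,\varepsilon_d)=\max\big(\tfrac12\log q,\ \gamma\big).
$$

*If $\gamma<\frac12\log q$ and $\varepsilon_d\le1/4$, then $n^*(d,\varepsilon_d)=\Theta(q^{d/2}/\varepsilon_d^2)$.*

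Theorem 4 follows directly from Theorems 5 and 9 below.

For comparison, let $I=J(1-a)$, the Shannon capacity of the channel $M$. Corollary 10 shows that $e^{Id+o(d)}$ samples suffice to estimate a law in $\mathcal D_\eta$. Appendix A shows that $0<\tau<1-a$, and hence

$$
I<\gamma<\log q.
$$

The table gives the exponents for binary features, in bits per feature. Numerically, the two terms in Theorem 4 cross near $\eta=0.19$.

| Overlap $\eta$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.25 |
|---|---|---|---|---|---|
| Estimation (upper bound) | 0.919 | 0.714 | 0.531 | 0.390 | 0.189 |
| Testing (Theorem 4) | 0.978 | 0.879 | 0.747 | 0.612 | 0.500 |

Confirming independent support by observing every cell is more expensive than either task. Under the disentangled law $K_x$, some cells have probability $\eta^d<q^{-d}$.

## 3 Lower Bounds: How a Common Cause Conceals Entanglement

**Theorem 5 (Lower bounds).** *There is $c>0$ such that, as $d\to\infty$:*

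*(a) If $\varepsilon\le c/\sqrt d$, then $n^*(d,\varepsilon)\ge e^{\gamma d-o(d)}$. This remains true if the test only needs to reject those $\varepsilon$-far laws that satisfy $P(z_j\mid z_{-j})\ge\eta$ for all $j$ and $z$.*

*(b) If $\varepsilon\in(0,1)$ is fixed, then $n^*(d,\varepsilon)\ge e^{\gamma_0d-o(d)}$, where*

$$
\gamma_0=\log q-2\log\ell,\qquad \ell=\frac{1+(q-2)\eta}{1-q\eta}.
$$

*(c) If $e^{-cd}\le\varepsilon\le1/4$, then $n^*(d,\varepsilon)\ge c\,q^{d/2}/\varepsilon^2$.*

The proof is in Appendix B. Part (c) adapts the construction of Paninski (2008).

The alternatives in (a) have full support. They also satisfy $P(z_j\mid z_1,\dots,z_{j-1})\ge\eta$. So they come from causal models with no confounder, in which every mechanism obeys the overlap bound. These models depart from Definition 1 only in having arrows among the features.

**The intuition behind $\gamma$.** Start from the uniform law. A rare state of the common cause adds a bump $wK_x$. Entanglement allows something that a common cause does not: bumps with negative weights. We place a tiny bump with a random sign at most or all sites $x$, which moves the law away from $\mathcal D_\eta$. We then imitate the moments of these signed weights by rare positive weights of order $w$.

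The positive weights must have small total mass, and this forces $w$ to be about $(q\kappa)^{-d}$. At that weight, a bump exceeds the uniform background precisely where $K_x>\kappa^d$. This region is the Hamming ball of radius $\tau d$, whose uniform probability is about $e^{-\gamma d}$. With exponentially fewer than $e^{\gamma d}$ samples, the data reveal little about the weights beyond their first few moments.

**Large violations.** Part (b) applies even to laws that are nearly singular with respect to every disentangled law. Expanding the definitions as $\eta\to0$ gives

$$
\log q-\gamma\sim(q-1)\eta,\qquad
\log q-\gamma_0\sim4(q-1)\eta,\qquad
\log q-I\sim(q-1)\eta\log\tfrac1\eta.
$$

So $\gamma_0>\max(I,\frac12\log q)$ for small $\eta$. Together with Theorem 9, this places the testing exponent at $\log q-\Theta(\eta)$ for every fixed $\varepsilon\in(0,1)$.

## 4 Upper Bound: A Test That Attains the Exponent

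The test fits a reference law $W$ and compares fresh samples with it. The difficulty is that a disentangled law may contain narrow peaks that the data cannot locate. We fit $W$ on large Hamming balls only, and then show that the remaining peaks are harmless.

### 4.1 Fitting a reference law on Hamming balls

Let $B_r(x)$ be the Hamming ball of radius $r$ around $x$. A positive law $W$ is *$(r_0,\delta)$-calibrated* for $P$ if

$$
\frac1{|B_r(x)|}\sum_{y\in B_r(x)}\frac{P(y)}{W(y)}\le1+\delta
\qquad\text{for all }x\in\Omega\text{ and }r_0\le r\le d.\tag{2}
$$

**Lemma 6 (Calibration).** *Let $r_0\in\{0,\dots,d\}$ and $\delta\in(0,1]$. From $Cd^3\delta^{-5}e^{dJ(r_0/d)}$ samples of an arbitrary law $P$, one can compute a positive law $W$ that satisfies (2) with probability at least $0.95$.*

The procedure is a sampled version of the multiplicative iteration of Cover (1984), whose convergence rate was analyzed by Zhao (2021). Lemmas 6–8 are proved in Appendix C.

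Now suppose $P=KQ$. We split $P$ into a flat part and a peaked part:

$$
P^\flat(y)=\sum_xQ(x)\min\{K(x,y),k(r_0)\},\qquad P^\sharp=P-P^\flat.
$$

Write $\theta=\sum_yP^\sharp(y)$. Then $\theta\le\Pr\{\mathrm{Bin}(d,1-a)<r_0\}$.

**Lemma 7 (The flat part).** *If $P\in\mathcal D_\eta$ and $W$ satisfies (2), then*

$$
\sum_y\frac{(P^\flat(y)-W(y))^2}{W(y)}\le\delta+\theta.
$$

### 4.2 Controlling the peaks

The fitted $W$ can be very uneven, so we measure the peaks against a smoothed version of it. Let $\bar d=d(1-1/q)$. For $r<r_0<\bar d$, let $R_r$ be the Markov kernel that independently resamples each coordinate, uniformly, with probability

$$
p_r=\frac{r_0-r}{\bar d-r}.
$$

This kernel moves a point at distance $r$ from any center to expected distance $r_0$. Define the law

$$
V=\frac1{r_0}\sum_{r=0}^{r_0-1}R_rW.
$$

**Lemma 8 (The peaked part).** *Let $d$ be large and $\tau d/2\le r_0\le\tau d$. If $P\in\mathcal D_\eta$ and $W$ is $(r_0,1)$-calibrated, then*

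$$
\sum_y\frac{P^\sharp(y)^2}{V(y)}\le e^{C\sqrt d}\,\frac{\kappa^d}{k(r_0)}
=e^{C\sqrt d}\,b^{-(\tau d-r_0)}.
$$

Lemma 8 is the main step of the upper bound. It shows that calibration slightly below radius $\tau d$ controls all smaller scales, whatever the common cause. This is the same radius that appears in the lower bound.

### 4.3 The test and its guarantee

**Algorithm 1 (Testing disentanglement).** Set $\delta=\varepsilon^2/100$, $r_0=\lfloor\tau d-C_1(\sqrt d+\log(1/\varepsilon))\rfloor$ and $m=C_2\sqrt N/\varepsilon^2$, for large constants $C_1,C_2$.

1. Compute $W$ as in Lemma 6, and set $U=W+V+\mu$.
2. Reject if $\mathrm{TV}(W,\mathcal D_\eta)>\varepsilon/2$. By Proposition 2, this check is a linear program.
3. Otherwise draw $\mathrm{Poisson}(m)$ fresh samples, with cell counts $X_y$. Reject if and only if

$$
\widehat D=\sum_y\frac{(X_y-mW(y))^2-X_y}{m^2U(y)}>\frac{\varepsilon^2}5.
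$$

**Theorem 9 (Upper bound).** *For all $d\ge1$ and $\varepsilon\in(0,1)$,*

$$
n^*(d,\varepsilon)\le C\,q^{d/2}\varepsilon^{-2}+C\,\varepsilon^{-C}e^{\gamma d+C\sqrt d}.
$$

The proof is in Appendix D. It uses Algorithm 1 unless $d$ is bounded or $\varepsilon$ is exponentially small, in which case the empirical law suffices.

Estimation needs only that the peaks have small total mass. It can therefore use larger balls.

**Corollary 10 (Estimation).** *If $\log(1/\varepsilon_d)=o(d)$, then $e^{Id+o(d)}$ samples suffice to estimate any $P\in\mathcal D_\eta$ within total variation $\varepsilon_d$, with probability at least $0.95$.*

*Proof.* Fix $0<t<1-a$, and take $r_0=\lfloor td\rfloor$ and $\delta=\varepsilon_d^2$. Then $\theta$ is exponentially small. Lemma 7 and Cauchy–Schwarz give $\|P-W\|_1\le\theta+\sqrt{\delta+\theta}\le2\varepsilon_d$ for large $d$. Lemma 6 uses $e^{dJ(t)+o(d)}$ samples. Let $t\uparrow1-a$. ∎

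## 5 Discussion

For discrete features, independent support is all that disentanglement and positivity imply. A known overlap bound gives further implications and makes them testable. Theorem 4 gives the optimal exponent for such a test, at separations between $e^{-o(d)}$ and $c/\sqrt d$. A score with a smaller exponent must therefore restrict the common cause or the kinds of entanglement that it detects.

We have not determined the exponent at fixed separation when $\gamma>\frac12\log q$. For $\varepsilon\le1/4$, it lies between $\max(\frac12\log q,\gamma_0)$ and $\gamma$. The restriction $\varepsilon\le c/\sqrt d$ in Theorem 5(a) keeps the randomly perturbed law nonnegative in all $q^d$ cells, and we do not know whether it can be removed. Our analysis also assumes that all features share the same $q$ and $\eta$. Finally, Algorithm 1 enumerates $\Omega$, so it establishes a statistical limit and is not a practical method for large $d$.

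---

# Supplementary Materials

## A Preliminary facts

**Spheres.** The function $J$ decreases strictly on $[0,1-1/q]$, from $\log q$ to $0$. It is Lipschitz on $[\tau/4,1-1/q]$. A Hamming sphere of radius $r$ has $N_r=\binom dr(q-1)^r$ points, and the standard entropy bounds give

$$
\frac{e^{-dJ(r/d)}}{d+1}\le\frac{N_r}N\le e^{-dJ(r/d)}.\tag{3}
$$

**Concentration.** We use the bounded differences inequality (McDiarmid, 1989). Let $F$ be a function of independent variables, and suppose that changing the $i$th variable changes $F$ by at most $c_i$. Then

$$
\Pr\{F-\mathbb EF>t\}\le\exp\Big(-2t^2\Big/\sum_ic_i^2\Big).\tag{4}
$$

**The critical radius.** Let $A_\alpha=a^\alpha+(q-1)\eta^\alpha$ and $t_\alpha=(q-1)\eta^\alpha/A_\alpha$. Let $X$ equal $\eta$ with probability $t_\alpha$, and $a$ otherwise. Then $\mathbb E\log X=\log a-t_\alpha\log b$, while (1) reads $\log\kappa=\log a-\tau\log b$.

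For $\alpha=1$ we have $\mathbb EX=\kappa$, and for $\alpha=2$ we have $\mathbb E[1/X]=1/\kappa$. The strict form of Jensen's inequality gives $0<t_2<\tau<t_1=1-a$. Hence $t_\alpha=\tau$ for some $\alpha\in(1,2)$.

For this $\alpha$, substitution gives $\gamma=J(t_\alpha)=\log q+\alpha\log\kappa-\log A_\alpha$. Put $z_x(y)=K_x(y)/\kappa^d$. Since $\min(z,z^2)\le z^\alpha$ for $z\ge0$,

$$
\frac1N\sum_y\min\{z_x(y),z_x(y)^2\}\le\Big(\frac{A_\alpha}{q\kappa^\alpha}\Big)^d=e^{-\gamma d}.\tag{5}
$$

## B Proof of Theorem 5

For $\Lambda:\Omega\to[0,\infty)$, let $\Pi_\Lambda$ be the law of independent Poisson counts with means $\Lambda(y)$. Write $\bar\Lambda=\Lambda/\|\Lambda\|_1$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$.

### B.1 Two lemmas

**Lemma 11 (Reduction to Poisson counts).** *Let $m\to\infty$, and let $\Lambda_0,\Lambda_1$ be random nonnegative functions. Suppose that, with high probability, both have mass at least $1/2$, $\bar\Lambda_0\in\mathcal D_\eta$, and $\mathrm{TV}(\bar\Lambda_1,\mathcal D_\eta)\ge\varepsilon$. If $\mathrm{TV}(\mathbb E\Pi_{m\Lambda_0},\mathbb E\Pi_{m\Lambda_1})\le1/4$, then $n^*(d,\varepsilon)>m/4$ for large $d$.*

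*Proof.* List the counted points in random order. Given $\Lambda_i$ and the total count, they are i.i.d. from $\bar\Lambda_i$. With high probability there are at least $m/4$ of them. A valid test using at most $m/4$ samples would then have acceptance probabilities differing by at least $1/2-o(1)$ under the two mixtures. This contradicts the total variation bound. ∎

The same proof applies to any restricted class of alternatives that contains $\bar\Lambda_1$ with high probability.

**Lemma 12 (Moment matching).** *Let $\lambda:\Omega\to[0,\infty)$ and $A\subseteq\Omega$. Let $F_0,F_1$ be random real functions on $\Omega$, each with finitely many possible values, such that $\mathbb EF_0^{\otimes j}=\mathbb EF_1^{\otimes j}$ for $1\le j\le L$. Suppose every possible value $f$ satisfies*

$$
\lambda+f\ge0\ \text{ on }A,\qquad \lambda+f\ge\lambda/2>0\ \text{ off }A,
$$

$$
\sum_{y\in A}|f(y)|\le\delta,\qquad\sum_{y\notin A}\frac{f(y)^2}{\lambda(y)}\le\delta^2.
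$$

*Then $\mathrm{TV}(\mathbb E\Pi_{\lambda+F_0},\mathbb E\Pi_{\lambda+F_1})\le C_L\delta^{L+1}$, where $C_L$ depends only on $L$.*

*Proof.* Let $\mathsf S_y$ act on signed measures on count vectors by adding one count at $y$. Put $\partial_f=\sum_yf(y)(\mathsf S_y-\mathrm{Id})$. These operators commute. Differentiating the Poisson mass function gives $\frac{\mathrm d}{\mathrm dt}\Pi_{\lambda+tf}=\partial_f\Pi_{\lambda+tf}$. By Taylor's formula,

$$
\Big\|\Pi_{\lambda+f}-\sum_{j=0}^L\frac{\partial_f^j\Pi_\lambda}{j!}\Big\|_1
\le\sup_{0\le t\le1}\frac{\|\partial_f^{L+1}\Pi_{\lambda+tf}\|_1}{(L+1)!}.
$$

The $j$th term of the sum is linear in $f^{\otimes j}$, so the sum has the same expectation under $F_0$ and $F_1$. It remains to bound the right side.

Split $f=g+h$, with $g=f\mathbb I_A$. The operator $\partial_g$ has norm at most $2\delta$ on $\ell_1$.

Fix $t$ and put $\nu=\lambda+tf$, so that $v=\sum_{y\notin A}h(y)^2/\nu(y)\le2\delta^2$. For small $s$, let $\mathcal L_s$ be the likelihood ratio of $\Pi_{\nu+sh}$ to $\Pi_\nu$. The Poisson generating function gives $\mathbb E_{\Pi_\nu}[\mathcal L_s\mathcal L_{s'}]=e^{ss'v}$. Differentiating $j$ times in each variable at zero shows that the $j$th derivative of $\mathcal L_s$ at zero has second moment $j!\,v^j$. By Cauchy–Schwarz,

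$$
\|\partial_h^j\Pi_\nu\|_1\le\sqrt{j!}\,(\sqrt2\,\delta)^j.
$$

Expanding $(\partial_g+\partial_h)^{L+1}$ completes the proof. ∎

### B.2 Proof of part (a)

Fix $\zeta\in(0,\gamma)$ and an integer $L\ge2$ with $(L+1)\zeta/2>\log q$. Set

$$
m=e^{(\gamma-\zeta)d},\qquad w=(q\kappa)^{-d},\qquad
s=\frac{\rho}{2\sqrt{6d\log q}},\qquad\sigma=s\sqrt{w/N}.
$$

We have $N\sigma=s\kappa^{-d/2}$ and $\sigma/w=s\kappa^{d/2}$. Since $1/q<\kappa<1$, both $w$ and $\sigma/w$ are exponentially small.

**The two priors.** The matrix $(i^j)_{1\le i,j\le L}$ is invertible, so there are real $\nu_1,\dots,\nu_L$ with

$$
\sum_{i=1}^L\nu_i(iw)^j=\tfrac14\big(\sigma^j+(-\sigma)^j\big),\qquad j=1,\dots,L.
$$

The right side vanishes for $j=1$. Dividing the $j$th equation by $w^j$ shows that $\sum_i|\nu_i|\le C_L\sigma^2/w^2=o(1)$. For large $d$, define two laws on $\mathbb R$:

- Law 0 puts mass $\max(\nu_i,0)$ at each $iw$, and the rest at $0$.
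- Law 1 puts mass $1/4$ at each of $\pm\sigma$, mass $\max(-\nu_i,0)$ at each $iw$, and the rest at $0$.

Their first $L$ moments agree. Draw $(\xi_x)_{x\in\Omega}$ independently from law 0 or from law 1, and let $\Lambda_0$ or $\Lambda_1$, respectively, be the positive part of

$$
\mu+\sum_x\xi_xK_x=\mu\cdot(1+u)+H.\tag{6}
$$

Here $\xi'_x=\xi_x\mathbb I\{|\xi_x|=\sigma\}$ is the light part of $\xi_x$, $u=N\sum_x\xi'_xK_x$, and $H\ge0$ collects the remaining terms.

Under law 0 we have $u=0$. Since $\mu=K\mu$, it follows that $\bar\Lambda_0\in\mathcal D_\eta$ and $\|\Lambda_0\|_1\ge1$.

The $\xi'_x$ are independent and symmetric, and $\sum_x(N\sigma K_x(y))^2=s^2$. By (4) and a union bound,

$$
\Pr\{\|u\|_\infty>\rho/2\}\le2Ne^{-\rho^2/(8s^2)}=2N^{-2}.\tag{7}
$$

This bound also holds when only some of the sites use law 1.

**The priors are indistinguishable.** Replace law 0 by law 1 at one site at a time. At site $x$, condition on all the other weights. Let $\lambda$ be $m$ times (6), with the term for $x$ omitted. By (7), $\lambda\ge m/(2N)$ everywhere, except with probability $2N^{-2}$.

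On this event, apply Lemma 12 with $f=m\xi_xK_x$ and $A=\{y:z_x(y)>1\}$. Since $a^2\le\kappa$, for large $d$ we have

$$
f\ge-m\sigma a^d\ge-ms/N\ge-\lambda/2.
$$

In particular, taking the positive part has no effect. Also $|f|\le LmwK_x=L(m/N)z_x$. By (5),

$$
\sum_{y\in A}|f(y)|\le Le^{-\zeta d},\qquad
\sum_{y\notin A}\frac{f(y)^2}{\lambda(y)}\le2L^2e^{-\zeta d}.
$$

Lemma 12 therefore applies with $\delta=2Le^{-\zeta d/2}$. Summing over the $N$ replacements gives

$$
\mathrm{TV}(\mathbb E\Pi_{m\Lambda_0},\mathbb E\Pi_{m\Lambda_1})\le N\big(2N^{-2}+C_L\delta^{L+1}\big)\to0.
$$

**The alternative is far from $\mathcal D_\eta$.** Work under law 1. Let $Y=u/s$, and let $\varphi$ be $Y$ clipped to $[-1,1]$. We establish three facts, each with high probability.

First, $\max_x|\langle\varphi,K_x\rangle|\le s^2$. Each $\langle\varphi,K_x\rangle$ has mean zero by symmetry. Changing $\xi'_{x'}$ changes it by at most $2\kappa^{-d/2}(K^2)(x,x')$, where $K^2$ is the matrix square. The eigenvalues of $M$ are $1$ and $\rho$, the latter with multiplicity $q-1$. Hence the squares of these changes sum to at most

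$$
4\,\frac{(K^4)(x,x)}{(K^2)(x,x)}=4\left(\frac{1+(q-1)\rho^4}{1+(q-1)\rho^2}\right)^d.
$$

This is exponentially small, so (4) and a union bound over $x$ prove the claim. It follows that $|\langle\varphi,P\rangle|\le s^2$ for every $P\in\mathcal D_\eta$, including $\mu$.

Second, $\langle\varphi,\mu u\rangle\ge s/16$. Indeed, $\langle\varphi,\mu u\rangle/s$ is the average over $y$ of $\min\{Y(y)^2,|Y(y)|\}$. We have $\mathbb EY(y)^2=1/2$ and $\mathbb EY(y)^4\le3$. The inequality $\min(t^2,|t|)\ge t^2/4-t^4/64$ then shows that the average has mean at least $5/64$. The function $\min(t^2,|t|)$ is 2-Lipschitz, so changing one $\xi'_x$ changes the average by at most $4\sigma/s$. The squares of these changes sum to at most $16w\to0$, and (4) proves the claim.

Third, $\|H\|_1\le s^{3/2}$. This follows from Markov's inequality, because

$$
\mathbb E\|H\|_1\le N\cdot Lw\cdot C_L\sigma^2/w^2=LC_Ls^2.
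$$

Together with (7), these facts give $1/2\le\|\Lambda_1\|_1\le2$ and $\langle\varphi,\Lambda_1\rangle\ge s/20$ for large $d$. Since $|\varphi|\le1$,

$$
\mathrm{TV}(\bar\Lambda_1,\mathcal D_\eta)\ge\tfrac12\big(s/40-s^2\big)\ge s/100.
$$

The last expression is $c/\sqrt d$, with $c$ independent of $\zeta$ and $L$.

**The alternative has overlap $\eta$.** Consider the convex cone of nonnegative functions whose value at each point is at least $\eta$ times their sum along each coordinate line through that point. It contains every $K_x$. It also contains $\mu\cdot(1+u)$ when $\|u\|_\infty\le\rho/2$, because

$$
1-\rho/2\ge(1-\rho)(1+\rho/2)=q\eta(1+\rho/2).
$$

Hence, with high probability, $\bar\Lambda_1(z_j\mid z_{-j})\ge\eta$ for all $j$ and $z$.

Lemma 11 now gives the lower bound $e^{(\gamma-\zeta)d}/4$, also for the restricted alternatives. Since $\zeta$ is arbitrary, part (a) follows. ∎

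### B.3 Proof of part (b)

We may assume $\gamma_0>0$. Fix $\zeta\in(0,\gamma_0)$ and $L\ge2$ with $(L+1)\zeta>\log q$. Set

$$
\beta=(1-\varepsilon)/2,\qquad m=e^{(\gamma_0-\zeta)d},\qquad w=d\ell^d/N.
$$

Constants in this proof may also depend on $L$ and $\varepsilon$.

Let $e_y$ be the point mass at $y$. The formula for $M^{-1}$ gives $\|K^{-1}e_y\|_1=\ell^d$. Applying $K$ to the positive and negative parts of $K^{-1}e_y$, we obtain

$$
e_y=G_y^+-G_y^-,\qquad\|G_y^++G_y^-\|_1=\ell^d,
$$

where each $G_y^\pm$ is a nonnegative combination of the $K_x$.

**The two priors.** Let $\xi$ equal $(1/\beta-1)/N$ with probability $\beta$, and $-1/N$ otherwise. Then $\mathbb E\xi=0$. A tensor product of Vandermonde matrices is invertible, so there is a signed measure $\nu$ on $\{w,\dots,(L+1)w\}^2$ such that, for $0\le i,j\le L$,

$$
\int v_1^iv_2^j\,\mathrm d\nu=
\begin{cases}\mathbb E[\xi^i(-\xi)^j],&1\le i+j\le L,\\0,&\text{otherwise.}\end{cases}
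$$

The moments of degree zero and one vanish, and $|\xi|/w\le1/(\beta Nw)=o(1)$. Hence $\|\nu\|_1\le C(Nw)^{-2}$.

Let law 0 be proportional to the point mass at $(0,0)$ plus the positive part of $\nu$. Let law 1 be proportional to the law of $(\xi,-\xi)$ plus the negative part of $\nu$. Both normalizing constants equal $1+\|\nu\|_1/2$, so the joint moments agree up to degree $L$.

Independently for each $y$, draw $(v_1,v_2)$ from law $i$ and put $F_y=v_1G_y^++v_2G_y^-$. Let $\Lambda_i=\mu+\sum_yF_y$. Then $\bar\Lambda_0\in\mathcal D_\eta$ and $\|\Lambda_0\|_1\ge1$.

**The priors are indistinguishable.** Each $F_y$ is either nonnegative or equal to $-e_y/N$. So $\mu$ plus any subset of these terms is nonnegative, whichever laws the sites use. Moreover,

$$
\|mF_y\|_1\le Cmw\ell^d=Cde^{-\zeta d}.
$$

Replace the laws one site at a time, and apply Lemma 12 with $A=\Omega$. The total variation distance between the two mixtures is at most $CN(de^{-\zeta d})^{L+1}\to0$.

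**The alternative is far from $\mathcal D_\eta$.** Under law 1, call a site *heavy* if its draw lies on the grid that supports $\nu$. The expected fraction of heavy sites is $o(1)$. Their terms have expected total mass at most $CN\|\nu\|_1w\ell^d\le C/d$.

Let $E$ be the set of sites that are not heavy and have $\xi>0$. Sites belong to $E$ independently, with probability $\beta-o(1)$. With high probability, therefore, $|E|=(\beta+o(1))N$, and $\Lambda_1$ is $\mathbb I_E/(\beta N)$ plus a nonnegative function of mass $o(1)$. Thus $\|\Lambda_1\|_1=1+o(1)$ and $\bar\Lambda_1(E)=1-o(1)$.

On the other hand, $\sum_yK_x(y)^2=\kappa^d$. By (4) and a union bound, $\max_xK_x(E)\le\beta+o(1)$ with high probability. Hence

$$
\mathrm{TV}(\bar\Lambda_1,\mathcal D_\eta)\ge1-\beta-o(1)\ge\varepsilon.
$$

Apply Lemma 11 and let $\zeta\downarrow0$. ∎

### B.4 Proof of part (c)

Let $\varphi(y)$ be independent uniform signs. Put $\Lambda_0=\mu$ and $\Lambda_1=\mu\cdot(1+4\varepsilon\varphi)$. The Poisson generating function gives

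$$
1+\chi^2(\mathbb E\Pi_{m\Lambda_1}\,\|\,\Pi_{m\mu})
=\cosh(16\varepsilon^2m/N)^N\le\exp(128\varepsilon^4m^2/N).
$$

So the total variation distance is at most $1/4$ when $m=c\sqrt N/\varepsilon^2$ with $c$ small.

By (4), with high probability $|\langle\varphi,K_x\rangle|\le\kappa^{d/4}$ for all $x$. The same bound then holds for every law in $\mathcal D_\eta$, including $\mu$. It follows that $\|\Lambda_1\|_1=1+O(\kappa^{d/4})$ and $\langle\varphi,\bar\Lambda_1\rangle=4\varepsilon+O(\kappa^{d/4})$. Thus $\mathrm{TV}(\bar\Lambda_1,\mathcal D_\eta)\ge\varepsilon$ when $\varepsilon\ge\kappa^{d/8}$ and $d$ is large. Lemma 11 completes the proof. ∎

## C Proofs of Lemmas 6–8

### C.1 Proof of Lemma 6

Let $\mathcal G$ be the family of uniform laws on the balls $B_r(x)$, indexed by $x\in\Omega$ and $r_0\le r\le d$. Then $2\le|\mathcal G|\le(d+1)N$. By (3), each $g\in\mathcal G$ satisfies $g\le\Gamma\mu$, where $\Gamma=(d+1)e^{dJ(r_0/d)}$.

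Put $\beta=\delta/20$ and $T=\lceil\beta^{-1}\log|\mathcal G|\rceil$. Let $\pi_1$ be uniform on $\mathcal G$. In round $t=1,\dots,T$, define

$$
W_t=\beta\mu+(1-\beta)\sum_g\pi_t(g)\,g,\qquad
G_t(g)=\sum_yP(y)\frac{g(y)}{W_t(y)}.
$$

Let $\widehat G_t(g)$ be the average of $g/W_t$ over $\lceil3\Gamma\beta^{-3}\log(40T|\mathcal G|)\rceil$ fresh samples, using the same samples for all $g$. Update

$$
\pi_{t+1}(g)\propto\pi_t(g)\big(\widehat G_t(g)+\beta\big).
$$

The output is $W=T^{-1}\sum_{t\le T}W_t$. The total number of samples is at most $C\Gamma d^2\delta^{-5}$.

Since $0\le g/W_t\le\Gamma/\beta$, its variance under $P$ is at most $\Gamma G_t(g)/\beta$. Apply Bernstein's inequality conditionally on the earlier rounds, and take a union bound. With probability at least $0.95$, we have $|\widehat G_t(g)-G_t(g)|\le\beta(1+G_t(g))$ for all $t$ and $g$. On this event,

$$
(1-\beta)G_t(g)\le\widehat G_t(g)+\beta\le(1+\beta)G_t(g)+2\beta.
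$$

The definition of $W_t$ gives $\sum_g\pi_t(g)G_t(g)\le1/(1-\beta)$. So the normalizing constant in each update is at most $1+5\beta$. Because $\pi_{T+1}(g)\le1$,

$$
\prod_{t=1}^T\big(\widehat G_t(g)+\beta\big)\le|\mathcal G|\,e^{5\beta T}\le e^{6\beta T}.
$$

The arithmetic–geometric mean inequality and Hölder's inequality now give

$$
\sum_y\frac{P(y)g(y)}{W(y)}
\le\sum_yP(y)g(y)\prod_tW_t(y)^{-1/T}
\le\prod_tG_t(g)^{1/T}
\le\frac{e^{6\beta}}{1-\beta}\le1+\delta.
$$

This is (2). ∎

### C.2 Proof of Lemma 7

With the convention $k(d+1)=0$,

$$
\min\{K_x,k(r_0)\}=\sum_{r=r_0}^d\big(k(r)-k(r+1)\big)\,\mathbb I_{B_r(x)}.
$$

So $P^\flat$ is a nonnegative combination of the uniform laws in (2), with total weight $1-\theta$. Since $P^\flat\le P$,

$$
\sum_y\frac{P^\flat(y)^2}{W(y)}\le\sum_y\frac{P^\flat(y)P(y)}{W(y)}\le(1+\delta)(1-\theta).
$$

Expanding the square, the sum in the lemma is at most $(1+\delta)(1-\theta)-2(1-\theta)+1\le\delta+\theta$. ∎

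### C.3 Proof of Lemma 8

Only centers within distance less than $r_0$ of $y$ contribute to $P^\sharp(y)$. Expand its square, and call the nearer of the two centers $x$. Since $V\ge R_rW/r_0$ for each $r<r_0$,

$$
\sum_y\frac{P^\sharp(y)^2}{V(y)}\le2r_0\sum_xQ(x)\sum_{r<r_0}k(r)\,\Phi(x,r),\tag{8}
$$

where

$$
\Phi(x,r)=\sum_{y:\,|x-y|=r}\ \ \sum_{x':\,|x'-y|\ge r}\frac{Q(x')K(x',y)}{(R_rW)(y)}.
$$

**Moving out to radius $r_0$.** Fix $x,x',y$ with $|x-y|=r\le|x'-y|$, and draw $y'\sim R_r(y,\cdot)$. For any $v\in\Omega$,

$$
\mathbb E|v-y'|=|v-y|+p_r(\bar d-|v-y|).
$$

Thus $\mathbb E|x-y'|=r_0$. Because $x'$ is the farther center, $\mathbb E|x'-y'|\le|x'-y|+r_0-r$.

Let $\mathcal A_x$ be the set of points whose distance from $x$ is within $\sqrt d$ of $r_0$. By (4), the set

$$
E=\{y'\in\mathcal A_x:\ |x'-y'|\le|x'-y|+r_0-r+\sqrt d\}
$$

has probability at least $1-3e^{-2}>1/2$. Cauchy–Schwarz gives

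$$
\frac14\le(R_rW)(y)\sum_{y'\in E}\frac{R_r(y,y')}{W(y')}.
$$

On $E$ we have $K(x',y)\le b^{r_0-r+\sqrt d}K(x',y')$. Therefore

$$
\frac{K(x',y)}{(R_rW)(y)}\le4b^{r_0-r+\sqrt d}\sum_{y'\in\mathcal A_x}R_r(y,y')\frac{K(x',y')}{W(y')}.
$$

Multiply by $Q(x')$ and sum over $x'$ and $y$. All terms are nonnegative, so we may drop the restriction on $x'$ on the right. This yields

$$
\Phi(x,r)\le4b^{r_0-r+\sqrt d}\sum_{y'\in\mathcal A_x}\frac{P(y')}{W(y')}\sum_{y:\,|x-y|=r}R_r(y,y').\tag{9}
$$

**Using calibration.** By symmetry, the inner sum in (9) depends on $y'$ only through $r'=|x-y'|$. Its total over all $y'$ is $N_r$, so it is at most $N_r/N_{r'}$.

Let $r_1=\lfloor r_0+\sqrt d\rfloor$. For large $d$, the radii that occur in $\mathcal A_x$ lie in $[\tau d/4,\bar d]$. By (3) and the properties of $J$, they all satisfy $N_{r'}\ge e^{-C\sqrt d}|B_{r_1}(x)|$. Since $\mathcal A_x\subseteq B_{r_1}(x)$, applying (2) to this ball gives

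$$
\Phi(x,r)\le e^{C\sqrt d}\,b^{r_0-r}N_r=e^{C\sqrt d}\,\frac{k(r)}{k(r_0)}N_r.
$$

Substitute this into (8), and use $\sum_{r=0}^dN_rk(r)^2=\kappa^d=k(\tau d)$. ∎

## D Proof of Theorem 9

Fix a small $c_1>0$ and a large $d_0$. Suppose first that $d<d_0$ or $\varepsilon<e^{-c_1d}$. The empirical law of $n$ samples has expected $\ell_1$ error at most $\sqrt{N/n}$. Thresholding its distance from $\mathcal D_\eta$ gives a valid test with $CN/\varepsilon^2\le C\varepsilon^{-C}$ samples.

Otherwise, run Algorithm 1. Choose $C_1$ so that the bound in Lemma 8 is at most $\delta$. Then choose $c_1$ and $d_0$ so that Lemma 8 applies, with $r_0\ge\tau d/2$, and so that

$$
\theta\le e^{-2d(1-a-\tau)^2}\le\delta.
$$

Since $dJ(r_0/d)\le\gamma d+C(\sqrt d+\log(1/\varepsilon))$, step 1 uses at most $C\varepsilon^{-C}e^{\gamma d+C\sqrt d}$ samples.

**The mean of the statistic.** Condition on step 1. Put $\Delta=P-W$ and $D=\sum_y\Delta(y)^2/U(y)$. Then $\mathbb E\widehat D=D$. Since $U$ has total mass 3, Cauchy–Schwarz gives $\|\Delta\|_1^2\le3D$.

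Suppose $P\in\mathcal D_\eta$ and $W$ is calibrated. Lemmas 7 and 8 give

$$
D\le2\sum_y\frac{(P^\flat(y)-W(y))^2}{W(y)}+2\sum_y\frac{P^\sharp(y)^2}{V(y)}\le6\delta\le\frac{\varepsilon^2}{12}.
$$

In particular $\mathrm{TV}(P,W)\le\varepsilon/4$, so step 2 does not reject.

Suppose instead that $\mathrm{TV}(P,\mathcal D_\eta)\ge\varepsilon$ and step 2 does not reject. Then $\|\Delta\|_1\ge\varepsilon$, so $D\ge\varepsilon^2/3$.

In both cases, $D$ lies on the correct side of $\varepsilon^2/5$, at distance at least $D_*/10$, where $D_*=\max(D,\varepsilon^2)$.

**The variance of the statistic.** If $X\sim\mathrm{Poisson}(\lambda)$, then $(X-v)^2-X$ has variance $2\lambda^2+4\lambda(\lambda-v)^2$. We have $P\le U+|\Delta|$. Since $U\ge1/N$, we also have $\sum_y\Delta(y)^2/U(y)^2\le ND$. Hence

$$
\operatorname{Var}\widehat D
=\sum_y\left(\frac{2P(y)^2}{m^2U(y)^2}+\frac{4P(y)\Delta(y)^2}{mU(y)^2}\right)
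\le\frac{4N(1+D)}{m^2}+\frac{4D(1+\sqrt{ND})}m
\le\frac{16D_*^2}{C_2}.
$$

For large $C_2$, Chebyshev's inequality bounds the error probability of step 3 by $0.05$. Capping the Poisson sample size at $2m$ adds at most $0.05$, and failure of calibration adds at most $0.05$. The total error is below $1/4$, and the sample size is as claimed. ∎
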